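# Importance Sampling for All Flows of a Network: A Square-Root Law and Its Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture importance sampling estimates many rare events from one set of samples, and its weights can be learned online. We ask how much *any* such sharing can save when the events are the outages of the $N=\binom n2$ flows between $n$ terminals of a network with independently failing links. The optimal cost, measured by the largest relative second moment, turns out to be $\Theta(\sqrt N)$ *on every topology* once outages are polynomially rare. (1) A mixture of $n-1$ ideal single-flow distributions, chosen along a spanning tree, has cost at most $n-1$. (2) If all outage probabilities are at most $n^{-12}$, every importance distribution has cost at least $n/18$, however many relay nodes the network has. As outages become rarer, this bound tends to $n/6$, and to the best possible value $n/2$ when there are no relays. The lower bound rests on two new inequalities for bond percolation. They also extend Karger's cut counting theorem from edge cuts to the disconnection probabilities of terminals.

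## 1. Introduction

A network operator has to certify the availability of many flows, each of which fails very rarely. Importance sampling (IS) handles one flow at a time with a customized distribution. The MIS-Learning framework (ISOL; see also Liu et al., 2020) mixes the $N$ customized distributions, so that every sample serves every flow, and learns the weights online. Its regret bounds compare the learned mixture with the best one. They do not say how good the best one is.

**Example 1.** *Take $n$ terminals with a flow between every pair, so $N=\binom n2$. Simulating the flows separately takes $N$ runs. The uniform mixture can inflate the second moment of a flow by the same factor $N$. At the other extreme, one run would suffice if all outages occurred together.*

One might expect the topology to decide where a network lies between these extremes.

**Example 2.** *If all terminals are wired to a single router that can fail, all outages coincide and the cost is 1. Now replace the router by a large web of relay nodes and independently failing links. Such a web can also collapse as a whole and cut off many terminals at once. Can it be designed so that these collapses dominate, and sharing is again almost free?*

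This leads to two questions: (1) *What saving does the structure of a network guarantee?* (2) *Can a favorable topology, or a better sampler, save more?* We answer both for outages caused by loss of connectivity. Our contributions are:

- We give a mixture with $n-1$ components that loses a factor of at most $n-1$ on every flow. It needs no learning and no similarity between its components (Theorem 1).
- We prove that on every network with rare outages, every importance distribution has cost $\Omega(n)$. The constant and the rarity threshold do not depend on the number of relays or links (Theorem 5). In particular, the web of Example 2 does not exist.
- We prove two inequalities for disconnection probabilities on arbitrary graphs (Theorems 2 and 3), and deduce a cut counting theorem for terminals (Theorem 4).
- We apply these results to learned mixtures, adaptive samplers, the sum of variances and multi-terminal unreliability.

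## 2. Problem Formulation

We first describe the events and then the cost measures.

### 2.1. Flows and Outages

A *network* is a finite connected undirected multigraph with links $m\in[M]$. Link $m$ fails with probability $p_m\in(0,1)$, independently of the others. The profile $\boldsymbol x\in\{0,1\}^M$ of failed links has distribution $P$. A set $K$ of $n\ge2$ nodes are *terminals*, and the other nodes are *relays*.

For distinct terminals $s,t$, the *outage* $\mathcal E_{st}$ is the event that no working path joins them. This is the unmet-demand event of (ISOL) when traffic is rerouted and capacity is ample. Write

$$\mu_{st}=P(\mathcal E_{st}),\qquad \mu=\max_{s\ne t}\mu_{st},\qquad \Lambda=\ln(1/\mu).$$

As in (ISOL), a customized distribution $Q_{st}$ for each flow is part of the input.

**Definition 1 ($\tau$-accuracy).** *The distributions $Q_{st}$ are $\tau$-accurate if they come with known numbers $b_{st}\le\tau\mu_{st}$ such that $P(\boldsymbol x)\le b_{st}Q_{st}(\boldsymbol x)$ for all $\boldsymbol x\in\mathcal E_{st}$.*

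The *ideal* distributions $P(\cdot\mid\mathcal E_{st})$ have $\tau=1$.

### 2.2. Two Cost Measures

If profiles are drawn from $Q$, the relative second moment of the IS estimator of $\mu_{st}$ is

$$\ell_{st}(Q)\triangleq\frac1{\mu_{st}^2}\sum_{\boldsymbol x\in\mathcal E_{st}}\frac{P^2(\boldsymbol x)}{Q(\boldsymbol x)}\in[1,\infty].\tag{1}$$

A relative standard error $\varepsilon$ takes $(\ell_{st}-1)/\varepsilon^2$ independent samples. The relative-error forms of the SimCos and SumVar measures of (ISOL) are

$$L_{\max}(Q)\triangleq\max_{\{s,t\}}\ell_{st}(Q),\qquad L_{\rm avg}(Q)\triangleq\frac1N\sum_{\{s,t\}}\ell_{st}(Q).$$

**Problem 1 (Cost of all flows).** *Determine the order of $\min_QL_{\max}(Q)$, where $Q$ ranges over all distributions on profiles.*

## 3. Mixing along a Spanning Tree

### 3.1. The Algorithm Design

Connectivity is transitive, so $\mathcal E_{st}\subseteq\mathcal E_{su}\cup\mathcal E_{ut}$. The flows of any spanning tree on $K$ therefore cover all outages. It remains to choose the tree so that no flow is covered by a much less reliable one.

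> **Algorithm 1** Tree mixture
>
> **Input:** the numbers $b_{st}$ and the distributions $Q_{st}$.
>
> 1. Compute a minimum spanning tree $\mathcal T$ of the complete graph on $K$ with weights $b_{st}$.
> 2. Return $Q^{\rm tree}=\frac1{n-1}\sum_{\{u,v\}\in\mathcal T}Q_{uv}$.

### 3.2. Cost Analysis

**Theorem 1** (Cost upper bound). *For $\tau$-accurate inputs, $L_{\max}(Q^{\rm tree})\le\tau(n-1)$. In particular, every network has $\min_QL_{\max}(Q)\le n-1$.*

*Proof.* Let $\boldsymbol x\in\mathcal E_{st}$. Some edge $\{u,v\}$ of the path from $s$ to $t$ in $\mathcal T$ has $\boldsymbol x\in\mathcal E_{uv}$. We have $b_{uv}\le b_{st}$, since otherwise exchanging the two edges would give a lighter tree. Hence $Q^{\rm tree}(\boldsymbol x)\ge P(\boldsymbol x)/((n-1)b_{st})$. Eq. (1) now gives $\ell_{st}\le(n-1)b_{st}/\mu_{st}$. ∎

**Remark:** The regret bounds of (ISOL) assume $\xi$-similarity, meaning that all ratios between customized distributions are at most $\xi$. Theorem 1 allows $\xi=\infty$, and it also allows dependent failures.

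## 4. Lower Bounding the Simulation Cost

We first state two inequalities for disconnection probabilities. We then use them to count the likely ways of splitting the terminals and to bound the cost.

### 4.1. Two Building Blocks

A partition $\pi$ of $K$ *separates* two terminals if they lie in different blocks. It is *nontrivial* if it has at least two blocks. Define

$$F(\pi)\triangleq-\ln P(\text{no working path joins two different blocks of }\pi).$$

For $\emptyset\ne B\subsetneq K$, write $F(B)=F(\{B,K\setminus B\})$, and set $F(K)=0$. If $\pi$ separates $s$ and $t$, then

$$F(\pi)\ge\ln(1/\mu_{st})\ge\Lambda.\tag{2}$$

Without relays, $F$ is the cut function of the graph with link weights $\ln(1/p_m)$. With relays, $e^{-F}$ aggregates exponentially many edge cuts, and the lightest of them may be irrelevant. The next two theorems recover the properties of cuts that we need. They are proved in the appendix.

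**Theorem 2** (Isolation inequality). *Every partition $\pi$ of $K$ satisfies*

$$\sum_{B\in\pi}F(B)\le3F(\pi).$$

**Remark:** Without relays, equality holds with the constant 2. With relays, the constant 2 is false. Join three terminals to one relay by links with $p_m=0.9$. The terminals are mutually disconnected with probability $0.972$, each is isolated from the other two with probability $0.981$, and $0.972^2>0.981^3$. For the failing router of Example 2, no constant independent of $n$ works.

**Theorem 3** (Moat inequality). *Let $\pi_1,\dots,\pi_k$ and $\rho_1,\dots,\rho_k$ be partitions of $K$. Suppose that, for each $j$, every pair separated by $\rho_j$ is separated by $\pi_i$ for at least $2j-1$ indices $i$. Then*

$$\sum_{j=1}^kF(\rho_j)\le\sum_{i=1}^kF(\pi_i).$$

### 4.2. Cost Analysis

From now on $\kappa=6$. If the network has no relays, one may instead take $\kappa=2$.

**Theorem 4** (Counting terminal partitions). *Every network satisfies*

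$$\sum_{\pi\text{ nontrivial}}n^{-\kappa F(\pi)/\Lambda}\le3 .$$

**Remark:** It follows that at most $3n^{\kappa\alpha}$ nontrivial partitions have their blocks mutually disconnected with probability at least $\mu^\alpha$. Only the number of terminals appears in this bound.

**Theorem 5** (Cost lower bound). *Suppose $\mu<n^{-\kappa}$, and let*

$$\gamma\triangleq\frac{\Lambda-\kappa\ln n}{\Lambda+\ln3}.$$

*Then every distribution $Q$ on profiles satisfies*

$$\sum_{s\in K}\frac1{\max_{t\ne s}\ell_{st}(Q)}\le\frac\kappa\gamma .\tag{3}$$

*Consequently,*

$$\frac{\gamma\,n}{\kappa}\le\min_QL_{\max}(Q)\le n-1 .$$

**Remark:** If $\mu\le n^{-2\kappa}$ then $\gamma>1/3$, and $\gamma\to1$ as $\mu\to0$. Eq. (3) is a budget constraint. Serving all flows of one terminal at cost $c$ uses $1/c$ of a budget that is the same for all topologies.

### 4.3. Proofs of Theorems 4 and 5

Let $\Pi(\boldsymbol x)$ be the partition of $K$ into classes of mutually connected terminals. Let $\beta=\kappa\ln n/\Lambda$.

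**Step 1: A packing inequality.** Given weights $z_\pi\ge0$ on partitions, let $d_z(s,t)$ be the total weight of those separating $s$ and $t$. For $y>0$, let $\rho(y)$ be the partition of $K$ into the components of the graph whose edges are the pairs with $d_z(s,t)<y$. Any pair separated by $\rho(y)$ has $d_z\ge y$.

**Claim 1.** $\displaystyle\int_0^\infty\sum_{B\in\rho(y)}F(B)\,dy\le\kappa\sum_\pi z_\pi F(\pi)$.

*Proof.* Fix an integer $L\ge1$ and list each $\pi$ exactly $\lceil2Lz_\pi\rceil$ times. Let $k$ be the length of the list. A pair separated by $\rho(j/L)$ is separated by at least $2j$ members of the list. In particular, $\rho(j/L)$ is trivial for $j>k$. Theorem 3 gives

$$\sum_{j\ge1}F(\rho(j/L))\le\sum_\pi\lceil2Lz_\pi\rceil F(\pi).$$

The function $F(\rho(y))$ is a step function with bounded support. Dividing by $L$ and letting $L\to\infty$ gives $\int F(\rho(y))\,dy\le2\sum_\pi z_\pi F(\pi)$. Theorem 2 now proves the claim with $\kappa=6$.

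Without relays, $\sum_{B\in\rho}F(B)=2F(\rho)$. A link $m$ with ends $u_m,v_m$ contributes to $F(\rho(y))$ only if $y\le d_z(u_m,v_m)$. Hence

$$\int_0^\infty F(\rho(y))\,dy\le\sum_m\ln(1/p_m)\,d_z(u_m,v_m)=\sum_\pi z_\pi F(\pi),$$

which proves the claim with $\kappa=2$. ∎

**Step 2: A random pair that is safe to merge.** Fix a partition $\rho$ with $r\ge2$ blocks. Let $\zeta$ be any probability distribution on its nontrivial coarsenings, which include $\rho$ itself. Set $z_\pi=\zeta_\pi/F(\pi)$, and let $\delta$ be the least value of $d_z$ between different blocks of $\rho$.

Since $d_z$ vanishes within blocks, $\rho(y)=\rho$ for $0<y\le\delta$. Claim 1 and Eq. (2) give $\delta r\Lambda\le\kappa$. Thus, for every $\zeta$, some pair of blocks satisfies

$$\sum_\pi\zeta_\pi\frac{\mathbf 1\{\pi\text{ separates the pair}\}}{F(\pi)}\le\frac\kappa{r\Lambda}.$$

By the minimax theorem, there is a distribution $\eta_\rho$ on pairs of blocks such that each nontrivial coarsening $\pi$ separates the random pair with probability at most $\kappa F(\pi)/(r\Lambda)$.

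**Step 3: Random contraction.** Run a continuous-time Markov chain on partitions, starting from the singletons. In a state $\rho$ with $r\ge2$ blocks, it jumps at rate $r\Lambda/\kappa$ and merges a pair drawn from $\eta_\rho$. The one-block state is absorbing.

Fix a nontrivial $\pi$. While the state refines $\pi$, Step 2 shows that it ceases to do so at rate at most $F(\pi)$. So at time $\beta$ it still refines $\pi$ with probability at least $e^{-\beta F(\pi)}$.

The number of blocks is a pure death process with rate $\Lambda/\kappa$ per block, stopped at 1. At time $\beta$ it is distributed as $\max\{1,\mathrm{Bin}(n,1/n)\}$, so it equals $r\ge2$ with probability at most $1/r!$. A partition with $r$ blocks has $\mathrm{Bell}(r)-1$ nontrivial coarsenings, where $\mathrm{Bell}(r)$ counts the partitions of an $r$-set. The expected number of nontrivial coarsenings of the state at time $\beta$ therefore yields

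$$\sum_{\pi\text{ nontrivial}}e^{-\beta F(\pi)}\le\sum_{r\ge2}\frac{\mathrm{Bell}(r)-1}{r!}=e^{e-1}-e<3 .$$

This proves Theorem 4. ∎

**Step 4: The size of $F$ on a typical outage.** Now assume $\mu<n^{-\kappa}$, that is, $\beta<1$.

**Claim 2.** *If $P(\mathcal E)>0$ and $\Pi$ is nontrivial throughout $\mathcal E$, then*

$$\mathbb E_P[F(\Pi)\mid\mathcal E]\le\frac{\ln(3/P(\mathcal E))}{1-\beta}.$$

*In particular, $\mathbb E_P[F(\Pi)\mid\mathcal E_{st}]\le\gamma^{-1}\ln(1/\mu_{st})$.*

*Proof.* We have $P(\Pi=\pi)\le e^{-F(\pi)}$. So Theorem 4 gives $\mathbb E_P[e^{(1-\beta)F(\Pi)}\mid\mathcal E]\le3/P(\mathcal E)$, and Jensen's inequality gives the first bound. The second follows from $\ln(1/\mu_{st})\ge\Lambda$ and $\gamma=(1-\beta)\Lambda/(\Lambda+\ln3)$. ∎

**Step 5: Testing an arbitrary importance distribution.** Given $Q$, set $z_\pi=Q(\Pi=\pi)/F(\pi)$ for nontrivial $\pi$. Then $\sum_\pi z_\pi F(\pi)\le1$ and

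$$d_z(s,t)=\sum_{\boldsymbol x\in\mathcal E_{st}}\frac{Q(\boldsymbol x)}{F(\Pi(\boldsymbol x))}.$$

The singleton $\{s\}$ is a block of $\rho(y)$ whenever $y\le\min_{t\ne s}d_z(s,t)$. So Claim 1 gives

$$\sum_{s\in K}F(\{s\})\min_{t\ne s}d_z(s,t)\le\kappa.\tag{4}$$

If $\ell_{st}(Q)<\infty$, we apply the Cauchy–Schwarz inequality, Jensen's inequality, and then Claim 2 with Eq. (2):

$$\ell_{st}(Q)\,d_z(s,t)\ge\mathbb E_P\big[F(\Pi)^{-1/2}\mid\mathcal E_{st}\big]^2\ge\frac1{\mathbb E_P[F(\Pi)\mid\mathcal E_{st}]}\ge\frac\gamma{F(\{s\})}.$$

Hence $F(\{s\})\,d_z(s,t)\ge\gamma/\ell_{st}(Q)$, which also holds when $\ell_{st}(Q)=\infty$. Substituting in Eq. (4) gives Eq. (3). Together with Theorem 1, this proves Theorem 5. ∎

## 5. Applications and Examples

In the four corollaries, we assume $\mu<n^{-\kappa}$.

**What learning can gain.**

**Corollary 1.** *For $\tau$-accurate inputs, no distribution improves on the cost $L_{\max}$ of Algorithm 1 by more than a factor $\kappa\tau/\gamma$. If the inputs are also $\xi$-similar, then $\xi\ge\gamma n/(\kappa\tau)$.*

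*Proof.* The first part combines Theorems 1 and 5. For the second, any single $Q_{uv}$ has $\ell_{st}(Q_{uv})\le\xi\,\ell_{st}(Q_{st})\le\xi\tau$ for all flows, and Theorem 5 applies to it. ∎

**Adaptive samplers.** The obstruction is not specific to variance or to independent sampling. With $o(\gamma n)$ samples, half of the probability of some outage goes unseen.

**Corollary 2.** *There are sets $\mathcal G_{st}\subseteq\mathcal E_{st}$ with $P(\mathcal G_{st})\ge\mu_{st}/2$ that have the following property. For every procedure that generates $T$ profiles, adaptively or not, some $\mathcal G_{st}$ is visited with probability at most $2\kappa T/(\gamma n)$.*

*Proof.* Let $\mathcal G_{st}=\mathcal E_{st}\cap\{F(\Pi)\le2\gamma^{-1}\ln(1/\mu_{st})\}$. Claim 2 and Markov's inequality give $P(\mathcal G_{st})\ge\mu_{st}/2$. Let $Q$ be the average of the laws of the $T$ profiles. In Step 5 we then have $F(\{s\})d_z(s,t)\ge\gamma Q(\mathcal G_{st})/2$. By Eq. (4), some flow has $Q(\mathcal G_{st})\le2\kappa/(\gamma n)$. A union bound finishes the proof. ∎

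**The sum of variances.**

**Corollary 3.** *With $\kappa=6$, every $Q$ has $L_{\rm avg}(Q)\ge\frac\gamma6\ln n$.*

*Proof.* For $r\in[n]$, let $\Gamma_r$ be the graph of pairs with $\ell_{st}(Q)\ge\gamma r/6$. The graph $\Gamma_1$ is complete. For $r\ge2$, apply Theorem 5 to any $r$ terminals, treating the others as relays. This can only increase $\gamma$, so $\Gamma_r$ has no independent set of size $r$. By Turán's theorem it has at least $\frac n2\big(\frac n{r-1}-1\big)$ edges. Therefore

$$\sum_{\{s,t\}}\ell_{st}(Q)\ge\frac\gamma6\sum_{r=1}^n|E(\Gamma_r)|\ge\frac\gamma6\cdot\frac{n^2}2\sum_{j=1}^{n-1}\frac1j\ge\frac\gamma6N\ln n.\qquad∎$$

**The event that some flow fails.** The pairwise outage probabilities determine this multi-terminal unreliability within a factor $\kappa/\gamma$.

**Corollary 4.** *Let $U=P(\bigcup\mathcal E_{st})$, and let $\mathrm{MST}$ be the weight of a minimum spanning tree on $K$ with weights $\mu_{st}$. Then $\frac\gamma\kappa\mathrm{MST}\le U\le\mathrm{MST}$.*

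*Proof.* The upper bound is the union bound over the tree. For the lower bound, take $z_\pi=P(\Pi=\pi)$, so that $d_z(s,t)=\mu_{st}$. Kruskal's algorithm gives $\mathrm{MST}=\int_0^\infty(|\rho(y)|-1)\,dy$. Claims 1 and 2, together with $U\ge\mu$, give

$$\Lambda\cdot\mathrm{MST}\le\kappa\,\mathbb E_PF(\Pi)\le\kappa U\,\frac{\ln(3/U)}{1-\beta}\le\frac{\kappa U\Lambda}\gamma.\qquad∎$$

**Sharpness.** In these examples $n\ge3$ is fixed, and all links fail with probability $p\to0$.

- *Ring.* Let $Q$ be $P$ conditioned on at least two failures. Terminals at distance $d$ have $\ell_{st}\to\binom n2/(d(n-d))$. Thus $L_{\max}\to n/2$, so Theorem 5 with $\kappa=2$ is asymptotically exact. Also $L_{\rm avg}\to\sum_{j<n}1/j$, so Corollary 3 has the right order.
- *Path.* Any $Q$ gives mass at most $1/(n-1)$ to one of the single-failure profiles. The flow across that link has $\ell_{st}\ge(1-o(1))(n-1)$, so Theorem 1 is asymptotically exact.
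- *Path with its first link doubled.* The uniform mixture of the $N$ ideal distributions gives the outage across the double link probability $1/N+o(1)$. Its cost is therefore at least $N-o(1)$, against at most $n-1$ for Algorithm 1.
- *Star with a relay at the center.* Let $w_s$ be the $Q$-mass of the profile in which only the link of $s$ fails. Then $\ell_{st}\ge(\frac14-o(1))(1/w_s+1/w_t)$, so $L_{\rm avg}\ge(1-o(1))n/2$. Unlike $L_{\max}$, the optimal $L_{\rm avg}$ thus ranges from order $\ln n$ to order $n$ with the topology.

**Scope of the assumptions.**

- *Polynomial rarity is needed.* Plain Monte Carlo has $\ell_{st}=1/\mu_{st}$, so its cost is $o(n)$ if all $\mu_{st}\ge n^{-c}$ with $c<1$. We do not determine the best threshold exponent between $1$ and $\kappa$.
- *Undirected links are needed.* Join $k$ sources to two relays $a,b$, and these to $k$ sinks, by directed links. The profile in which only $s\to a$ and $b\to t$ fail carries a fraction $\frac14-o(1)$ of the outage of $(s,t)$. There are $k^2$ such profiles, so the cost is at least $(1-o(1))k^2/16$.
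- *The lower bound concerns connectivity.* Theorem 1 extends to the events that the maximum $s$–$t$ flow is below a common demand, since they satisfy the inclusion of Section 3.1. Theorem 5 does not: on a ring with unit capacities and demand 2, all these events coincide. We make no claim about contention between flows.

## 6. Related work

**Optimal cost vs. optimal weights:** Mixtures are a standard safeguard in IS (Owen & Zhou, 2000), and Liu & Lui (2019) use them for network flows. The generic guarantee for the uniform mixture loses a factor $N$. He & Owen (2014) optimize the weights by convex programming, and (ISOL) and Liu et al. (2020) learn them online. Beh & Morio (2026) characterize the best unrestricted distribution for several expectations and give a dual lower bound, to be evaluated on each instance. We determine the optimal value, up to a constant, for all networks at once. Our tree argument is elementary. It is in the spirit of the dominant requirement trees of Gomory & Hu (1961) and the sparsification of cut metrics (Newman & Rabinovich, 2013).

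**Terminal partitions vs. edge cuts:** Counting cuts by random contraction is due to Karger & Stein (1996). It underlies the algorithms for all-terminal unreliability (Karger, 1999; Cen et al., 2025), and without relays Theorem 4 is a form of their bound. Their count is of edge cuts, and depends on the total number of nodes and on the global minimum cut. With relays, the terminals have no edges of their own to contract. Step 2 supplies the contraction rule by duality.

**Theorems 2 and 3 vs. known percolation inequalities:** Gladkov & Zimin (2024) show that independent links cannot simulate an unreliable node, and Gladkov (2024) strengthens this through inequalities for three terminals. Theorem 2 gives a multiplicative obstruction for any number of terminals. It resembles the inequality of Finner (1992), which gives no uniform constant here because each isolation event can depend on every link. Its proof combines the cluster exploration idea of Aizenman et al. (1987) with a chain rule in random order, as in Radhakrishnan (1997). Theorem 3 is a probabilistic analogue of moat packing (Goemans & Williamson, 1995). Its proof extends the node-deletion induction of van den Berg & Kahn (2001) to many copies. To our knowledge, Theorems 2, 3 and 5, and Theorem 4 with relays, are new.

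## 7. Conclusion

When links fail independently and outages are rare, estimating all $N$ flows from shared samples costs $\Theta(\sqrt N)$ on every network. A spanning tree of accurate customized distributions attains this order, so learning the weights can improve the largest relative second moment only by a constant factor. The best constant in the presence of relays, and the exact rarity threshold, remain open.

## References

Aharoni, R. and Keich, U. A generalization of the Ahlswede–Daykin inequality. *Discrete Mathematics*, 152, 1996.

Aizenman, M., Kesten, H., and Newman, C. M. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics*, 111, 1987.

Beh, J. and Morio, J. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831, 2026.

van den Berg, J. and Kahn, J. A correlation inequality for connection events in percolation. *Annals of Probability*, 29, 2001.

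Cen, R., Li, J., and Panigrahi, D. Network unreliability in almost-linear time. arXiv:2503.23526, 2025.

Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

Gladkov, N. Percolation inequalities and decision trees. arXiv:2408.08457, 2024.

Gladkov, N. and Zimin, A. Bond percolation does not simulate site percolation. Preprint, 2024.

Goemans, M. X. and Williamson, D. P. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24, 1995.

Gomory, R. E. and Hu, T. C. Multi-terminal network flows. *Journal of the SIAM*, 9, 1961.

He, H. Y. and Owen, A. B. Optimal mixture weights in multiple importance sampling. arXiv:1411.3954, 2014.

ISOL. Importance sampling with online learning: Methodology and applications. Manuscript.

Karger, D. R. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM Journal on Computing*, 29, 1999.

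Karger, D. R. and Stein, C. A new approach to the minimum cut problem. *Journal of the ACM*, 43, 1996.

Liu, T. and Lui, J. C. S. FAVE: A fast and efficient network flow availability estimation method with bounded relative error. In *IEEE INFOCOM*, 2019.

Liu, T., Xie, H., and Lui, J. C. S. Optimizing mixture importance sampling via online learning: Algorithms and applications. In *IEEE INFOCOM*, 2020.

Newman, I. and Rabinovich, Y. On multiplicative λ-approximations and some geometric applications. *SIAM Journal on Computing*, 42, 2013.

Owen, A. and Zhou, Y. Safe and effective importance sampling. *Journal of the American Statistical Association*, 95, 2000.

Radhakrishnan, J. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 77, 1997.

Rinott, Y. and Saks, M. Correlation inequalities and a conjecture for permanents. *Combinatorica*, 13, 1993.

## Appendix

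### A. Proof of the isolation inequality (Theorem 2)

Let $\pi$ have blocks $B_1,\dots,B_r$. We may assume $r\ge2$. Replacing a link by $k$ parallel links with failure probability $p_m^{1/k}$ changes no connection probability. So we may also assume that every link *works* with probability at most $1/2$.

Let $\mathcal D$ be the event that no working path joins different blocks, and let $\nu=P(\cdot\mid\mathcal D)$. Write $\mathrm{kl}(y\|y')$ for the relative entropy between Bernoulli laws with means $y$ and $y'$. It is jointly convex in $(y,y')$.

**Step 1: Explorations.** Fix an order on the links. To explore from $B_i$, start with the node set $B_i$. While some unexamined link has exactly one end in the current set, examine the first such link, and add its other end if it works. The $r$ explorations run separately on the same profile.

Let $H_i$ be the record of examined links and their states, and let $W_i$ be the final node set. Every examined link touches $W_i$, and every link leaving $W_i$ is recorded as failed. Conditioning $P$ on a record, or on an initial part of one, fixes the recorded links and leaves the others independent with their original probabilities.

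On $\mathcal D$ the sets $W_i$ are disjoint. For $J\subseteq[r]\setminus\{i\}$, put $H_J=(H_j)_{j\in J}$ and $W_J=\bigcup_{j\in J}W_j$, and define

$$I_i(J)\triangleq\mathbb E_\nu\ln\frac{\nu(H_i\mid H_J)}{P(H_i\mid H_J)} .$$

The event $\{W_i\cap K=B_i\}$ is determined by $H_i$. It has $\nu$-probability 1 and $P$-probability $e^{-F(B_i)}$. The data processing inequality therefore gives

$$I_i(\emptyset)\ge F(B_i).\tag{A.1}$$

Order the blocks in any way, and let $J_i$ index those preceding $B_i$. The $r$ records determine $\mathcal D$, so the chain rule gives

$$\sum_{i=1}^rI_i(J_i)=-\ln P(\mathcal D)=F(\pi).\tag{A.2}$$

**Step 2: The contribution of one link.** Fix $i$ and an unfinished record $h$ of the $i$-th exploration with $\nu(h)>0$. Let $e=uv$ be the next link examined, where $u$ is in the current set. Let $q\le1/2$ be its probability of working under $P$. Define

$$a_j=\nu(v\in W_j\mid h),\qquad a_J=\sum_{j\in J}a_j,\qquad a=\sum_{j\ne i}a_j .$$

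Since the sets $W_j$ are disjoint on $\mathcal D$, we have $\nu(v\in W_J\mid h)=a_J$.

Take any value of $H_J$ that has positive $\nu$-probability together with $h$. Then $u\notin W_J$. If $v\in W_J$, the link $e$ leaves some $W_j$ and is recorded as failed. Otherwise $e$ appears in neither $H_J$ nor $h$. Hence

$$P(e\text{ works}\mid h,H_J)=q\,\mathbf 1\{v\notin W_J\}.\tag{A.3}$$

When $J=[r]\setminus\{i\}$, such a value of $H_J$ already implies $\mathcal D$. For this $J$, Eq. (A.3) therefore also holds under $\nu$. Averaging over $H_J$ gives

$$\nu(e\text{ works}\mid h)=q(1-a).\tag{A.4}$$

Now let $J$ be arbitrary. Apply the chain rule along the exploration, and then joint convexity with Eqs. (A.3) and (A.4):

$$\begin{aligned}I_i(J)&=\sum_h\nu(h)\,\mathbb E_\nu\Big[\mathrm{kl}\big(\nu(e\text{ works}\mid h,H_J)\,\big\|\,P(e\text{ works}\mid h,H_J)\big)\,\Big|\,h\Big]\\&\ge\sum_h\nu(h)\,\mathrm{kl}\big(q(1-a)\,\big\|\,q(1-a_J)\big).\end{aligned}\tag{A.5}$$

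The sums run over unfinished records, and $e,q,a,a_J$ depend on $h$. Equality holds for $J=\emptyset$.

**Step 3: A random order.** Order the blocks by independent uniform variables $\theta_1,\dots,\theta_r\in[0,1]$. For each $h$ we have $\mathbb E[a_{J_i}\mid\theta_i]=\theta_ia$. Put $y=q(1-a)$ and $\Delta=qa$, so that $y+\Delta\le1/2$. Convexity gives

$$\mathbb E\big[\mathrm{kl}(y\,\|\,q(1-a_{J_i}))\mid\theta_i\big]\ge\mathrm{kl}\big(y\,\|\,y+(1-\theta_i)\Delta\big).$$

The derivative of $\mathrm{kl}(y\|y')$ in $y'$ is $(y'-y)/(y'(1-y'))$, and $y'(1-y')$ is increasing on $[0,1/2]$. So for $0<c\le1$,

$$\mathrm{kl}(y\,\|\,y+c\Delta)=c^2\int_0^\Delta\frac{w\,dw}{(y+cw)(1-y-cw)}\ge c^2\,\mathrm{kl}(y\,\|\,y+\Delta).$$

Since $\mathbb E(1-\theta_i)^2=1/3$, Eq. (A.5) yields $\mathbb E\,I_i(J_i)\ge I_i(\emptyset)/3$. Summing over $i$ and using Eqs. (A.1) and (A.2) gives $F(\pi)\ge\frac13\sum_iF(B_i)$. ∎

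### B. Proof of the moat inequality (Theorem 3)

We use the following extension of the four functions theorem.

**Theorem B.1** (Rinott & Saks, 1993; Aharoni & Keich, 1996). *Let $Y$ be a random subset of a finite set, with elements included independently. For subsets $X_1,\dots,X_h$, let $X_{(l)}$ be the set of elements missing from at most $l-1$ of them. Suppose that nonnegative functions $f_1,\dots,f_h,g_1,\dots,g_h$ satisfy*

$$\prod_{i=1}^hf_i(X_i)\le\prod_{l=1}^hg_l(X_{(l)})\quad\text{for all }X_1,\dots,X_h .$$

*Then $\prod_i\mathbb Ef_i(Y)\le\prod_l\mathbb Eg_l(Y)$.*

**Step 1: A statement suited to induction.** Keep $K$ and the partitions fixed, and write $\pi(t)$ for the block of $\pi$ containing $t$. Let $G$ be any finite multigraph with independently failing links. It need not be connected or contain $K$.

A *coloring* is a set $S$ of pairs (node of $G$, color). Let $Z_G(S)$ be the probability that no component of working links contains two different colors. Enlarging $S$ can only decrease $Z_G(S)$, and $Z_G(S)=0$ if some node has two colors.

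Let $S_1,\dots,S_k$ be colorings, where the colors of $S_i$ are blocks of $\pi_i$. Their *derived colorings* are, for $j\in[k]$,

$$T_j\triangleq\big\{(u,\rho_j(t)):\ t\in K,\ \ (u,\pi_i(t))\in S_i\text{ for all but at most }j-1\text{ indices }i\big\}.$$

**Claim B.1.** $\prod_{i=1}^kZ_G(S_i)\le\prod_{j=1}^kZ_G(T_j)$.

To deduce Theorem 3, let $G$ be the network and take $S_i=\{(t,\pi_i(t)):t\in K\}$. Then $Z_G(S_i)=e^{-F(\pi_i)}$. Each $T_j$ contains $\{(t,\rho_j(t)):t\in K\}$, so $Z_G(T_j)\le e^{-F(\rho_j)}$. Taking logarithms in the claim gives the theorem.

We prove the claim by induction on the number of nodes. With no nodes, both sides equal 1.

**Step 2: Choosing a node.** We may assume that no $S_i$ gives a node two colors, since otherwise the left side is 0. Then no $T_j$ does either. Indeed, if $t$ and $t'$ both give rise to a color of $u$ in $T_j$, then $\pi_i(t)=\pi_i(t')$ for all but at most $2j-2$ indices. The hypothesis of Theorem 3 then forces $\rho_j(t)=\rho_j(t')$.

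Choose a node $u$ and a terminal $t$ that maximize the size of

$$I=\{i:(u,\pi_i(t))\in S_i\},$$

and let $d=k-|I|$. By maximality, $T_j$ is empty for $j\le d$. For $j>d$ we have $(u,\rho_j(t))\in T_j$. If $I$ is empty, the right side of the claim is 1, so assume $I\ne\emptyset$.

**Step 3: Deleting the node.** Let $G'=G-u$, and let primes denote restrictions of colorings to $G'$. Let $Y$ be the set of nodes of $G'$ joined to $u$ by a working link. Its elements are included independently, and it is independent of the links of $G'$. For a set $X$ of nodes of $G'$, define

$$\begin{aligned}f_i(X)&=Z_{G'}\big(S_i'\cup(X\times\{\pi_i(t)\})\big),&&i\in I,\\ g_l(X)&=Z_{G'}\big(T_{d+l}'\cup(X\times\{\rho_{d+l}(t)\})\big),&&1\le l\le|I| .\end{aligned}$$

When $u$ has exactly one color, deleting $u$ and passing that color to $Y$ does not change whether some component contains two colors. Hence

$$Z_G(S_i)=\mathbb Ef_i(Y)\ \ (i\in I),\qquad Z_G(T_{d+l})=\mathbb Eg_l(Y).\tag{B.1}$$

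For $i\notin I$, deleting $u$ gives $Z_G(S_i)\le Z_{G'}(S_i')$. Put $C=\prod_{i\notin I}Z_{G'}(S_i')$.

**Step 4: Applying the induction hypothesis.** Take arbitrary node sets $(X_i)_{i\in I}$ in $G'$. Consider the colorings $S_i'\cup(X_i\times\{\pi_i(t)\})$ for $i\in I$, together with $S_i'$ for $i\notin I$.

A node of $X_{(l)}$ has the color $\pi_i(t)$ for all but at most $d+l-1$ indices $i$. So the derived coloring with index $d+l$ contains $T'_{d+l}\cup(X_{(l)}\times\{\rho_{d+l}(t)\})$. The induction hypothesis for $G'$, with its first $d$ factors on the right bounded by 1, gives

$$C\prod_{i\in I}f_i(X_i)\le\prod_{l=1}^{|I|}g_l(X_{(l)}).$$

Absorb $C$ into one of the $f_i$ and apply Theorem B.1. By Eq. (B.1),

$$\prod_{i=1}^kZ_G(S_i)\le C\prod_{i\in I}\mathbb Ef_i(Y)\le\prod_{l=1}^{|I|}\mathbb Eg_l(Y)=\prod_{j=1}^kZ_G(T_j).$$

This proves Claim B.1, and with it Theorem 3. ∎
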